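# How Much Noise Can a Shared Module Fit? Task Covariance and Overfitting in Multi-Task Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether task covariances change the amount of label noise that a shared linear module of fixed capacity can fit. With equal covariances, the leading term is a parameter count, and the next term is given by eigenvalues of the Gaussian orthogonal ensemble. We determine the worst case over all real covariances: the next term is then given by the Gaussian *unitary* ensemble. For large, unbalanced dimensions, misalignment multiplies this term by up to $\sqrt2$, and this constant is sharp. For two tasks we obtain exact results. With complex data, the distribution of the fitted noise energy does not depend on the two nonsingular covariances. This invariance fails for three tasks and for real data.

## 1 Introduction

Multi-task learning (MTL) often uses one shared module followed by an output module for each task. Wu, Zhang and Ré (2020) explain transfer in this architecture through three components: the capacity $r$ of the shared module, the task covariances, and the task weights. They show that the capacity must be limited, since otherwise each task can fit its own noise.

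They measure capacity by $r$ alone. However, the set of predictions available to the model also depends on the covariances. We therefore ask: *can misaligned covariances make a module of the same capacity fit more noise, and by how much?*

With equal covariances, the optimal model is a truncated SVD, and the fitted noise is a sum of Wishart eigenvalues. With unequal covariances, there is no such formula. The closest published bounds (Du et al., 2021; Law et al., 2021) contain unspecified constants and logarithmic factors, so they cannot distinguish the two cases.

We give two answers for $k$ tasks in dimension $d$.

**The worst case.** Theorem 1 finds the largest expected fit over all real covariances, including its second-order term. For two tasks and $r=1$, up to lower-order terms, the fit is $d+\sqrt{\pi d/2}$ with equal covariances and $d+\sqrt{8d/\pi}$ in the worst case.

**An exact law for two tasks.** Theorem 3 shows that the complex fit has the law of a top Wishart eigenvalue for every pair of nonsingular covariances. A limiting case is the two-row version of Johansson's (2000) identity between Wishart matrices and last passage percolation. The same proof shows that the real fit grows with misalignment in a natural family of covariances.

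## 2 Three Components of Overfitting in Multi-Task Learning

We set up the model and then treat capacity, covariance and weights in turn. The proofs are in Appendix A.

### 2.1 Modeling Setup

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. Task $i$ has a fixed covariate matrix $X_i$ with $d$ columns, and covariance $\Sigma_i=X_i^*X_i$. The label vectors $y_i$ are pure noise, with independent standard Gaussian entries. Complex entries are normalized by $\mathbb E|z|^2=1$.

The shared module is $B\in\mathbb F^{d\times r}$, and the output modules are $A_i\in\mathbb F^r$. We define the *fitted noise* as

$$h_r^{\mathbb F}(X)=\sum_{i=1}^k\|y_i\|^2-\inf_{B,A_1,\dots,A_k}\sum_{i=1}^k\|X_iBA_i-y_i\|^2. \tag{1}$$

For $k=2$ and $r=1$, this is the maximum of the objective $h(B)$ in Section 2.3 of Wu et al. Writing $\Theta=(\theta_1,\dots,\theta_k)$, we have

$$h_r^{\mathbb F}(X)=\sup_{\operatorname{rank}\Theta\le r}\sum_i\big(2\operatorname{Re}\theta_i^*X_i^*y_i-\theta_i^*\Sigma_i\theta_i\big). \tag{2}$$

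The law of (2) depends only on the $\Sigma_i$. We therefore take every $X_i$ to be $d\times d$, and collect the labels in $Y\in\mathbb F^{d\times k}$.

Let $\mathcal X(\Theta)=(X_1\theta_1,\dots,X_k\theta_k)$, and let $V_X$ be the image under $\mathcal X$ of the matrices of rank at most $r$. Since $V_X$ is closed under scalar multiplication,

$$h_r^{\mathbb F}(X)=\|Y\|^2-\operatorname{dist}^2(Y,V_X)=\sup_{v\in V_X,\ \|v\|\le1}|\langle Y,v\rangle|^2. \tag{3}$$

For invertible $X_i$, this is the squared norm of the fitted values. It is thus the in-sample prediction error when the true parameters are zero.

**Problem statement.** We compare $h_r^{\mathbb F}(X)$ with the *aligned* case $X_1=\dots=X_k=I$, in which $h_r^{\mathbb F}(I)=\Lambda_r(Y^*Y)$. Here $\Lambda_r$ denotes the sum of the $r$ largest eigenvalues.

**Notations.** Put $m=\min(d,k)$ and $n=\max(d,k)$. Matrix norms are Frobenius norms. Let $H_m$ be an $m\times m$ matrix from the Gaussian unitary ensemble (GUE), normalized by $\mathbb E[\operatorname{tr}(PH_m)\operatorname{tr}(P'H_m)]=\operatorname{tr}(PP')$ for Hermitian $P,P'$. Its entrywise real part belongs to the Gaussian orthogonal ensemble.

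### 2.2 Model Capacity

Misalignment can move the fitted noise in either direction. We first show that it can lower it.

**Example.** Let $d=2$ and $r=1$. Fix pairwise nonparallel real unit vectors $u_i$, and let $X_i$ have rows $u_i$ and $\epsilon u_i^\perp$. There is a $c>0$ such that every unit vector $B$ satisfies $|u_i^\top B|\ge c$ for all but at most one task. For those tasks, the direction of $X_iB$ is within $O(\epsilon)$ of the first axis. Hence

$$\limsup_{\epsilon\to0}h_1^{\mathbb F}(X)\le\sum_i|y_{i,1}|^2+\max_i|y_{i,2}|^2. \tag{4}$$

The right side has mean $k+O(\log k)$, whereas the aligned mean exceeds $k$ by order $\sqrt k$.

**Theory.** In the other direction, the extreme case is given by the *staircase designs*
$$X_i=\operatorname{diag}(T^{i},T^{2i},\dots,T^{di}),\qquad T\to\infty.$$

**Theorem 1.** *Let $1\le r<m$ and $m\log n\le n$. Put $\mathcal E=r\,n^{1/4}(m\log n)^{3/4}$. Then, with absolute implied constants,*

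$$\mathbb E\,h_r^{\mathbb R}(I)=rn+\sqrt{2n}\;\mathbb E\Lambda_r(\operatorname{Re}H_m)+O(\mathcal E),$$

$$\sup_X\mathbb E\,h_r^{\mathbb R}(X)=rn+\sqrt{2n}\;\mathbb E\Lambda_r(H_m)+O(\mathcal E).$$

*The supremum is over all real designs. Staircase designs with sufficiently large $T$ attain it up to $O(\mathcal E)$.*

For $m=2$ and $r=1$, the two second-order terms are $\sqrt{\pi n/2}$ and $\sqrt{8n/\pi}$. Now suppose that $r=o(m)$ and $m\log^3n=o(n)$. The spectra of $\operatorname{Re}H_m$ and $H_m$ have edges $\sqrt{2m}$ and $2\sqrt m$, so

$$\mathbb E\,h_r^{\mathbb R}(I)-rn\sim2r\sqrt{dk},\qquad \sup_X\mathbb E\,h_r^{\mathbb R}(X)-rn\sim2\sqrt2\,r\sqrt{dk}. \tag{5}$$

The upper bound uses the following comparison for complex data.

**Proposition 2.** *For invertible $X_1,\dots,X_k$, the variable $h_r^{\mathbb C}(X)$ is stochastically dominated by $h_r^{\mathbb C}(I)$.*

Theorem 1 shows that this comparison is false over $\mathbb R$. We connect the two fields by showing that, to second order, the real problem maximizes the same Gaussian process as the complex problem, up to scaling and over a smaller index set.

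**Algorithmic consequence.** One may test for shared signal by comparing the training fit with the fit expected from noise. The Gaussian Poincaré inequality gives $\operatorname{Var}h_r^{\mathbb R}\le4\,\mathbb Eh_r^{\mathbb R}=O(rn)$, so fluctuations are negligible on the scale of (5). In that regime, a fixed-level test calibrated by the SVD has false-positive probability tending to one on staircase designs. For any fixed $\epsilon>0$, the threshold $rn+(2\sqrt2+\epsilon)r\sqrt{dk}$ has false-positive probability tending to zero uniformly over designs.

### 2.3 Task Covariance

We now take $k=2$ and $r=1$, the setting in which Wu et al. study task covariance.

**Example.** With aligned tasks, the fitted noise is $\lambda_{\max}(Y^*Y)$. With the staircase design, feature $j$ contributes the squared projection of $(y_{1,j},y_{2,j})$ onto a line of slope $tT^j$, where $t=A_2/A_1$. At most one slope has modulus in $(T^{-1/2},T^{1/2})$, and any one slope can be chosen freely. As $T\to\infty$, the fitted noise therefore tends to

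$$\max_{1\le l\le d}\Big(\sum_{j\le l}|y_{1,j}|^2+\sum_{j\ge l}|y_{2,j}|^2\Big).$$

This is a last passage time. Johansson (2000) proved that, for complex noise, it has the same law as $\lambda_{\max}(Y^*Y)$.

**Theory.** The same law holds for every design between these two extremes.

**Theorem 3.** *Let $k=2$, and let $X_1,X_2$ be invertible.*

*(a) The variable $h_1^{\mathbb C}(X)$ has the same law as $\lambda_{\max}(Y^*Y)$.*

*(b) Suppose that the data are real and that $\Sigma_1^{-1}\Sigma_2$ has eigenvalues $c$ and $c\kappa$ only, with fixed multiplicities. Then $h_1^{\mathbb R}(X)$ is stochastically nondecreasing in $\kappa\ge1$.*

Integrating the Wishart eigenvalue density gives
$$\mathbb Eh_1^{\mathbb C}(X)=d+2d\binom{2d}{d}4^{-d}.$$

Part (a) does not extend to three tasks. For $d=2$ and $k=3$, the aligned mean is $39/8$, by transposing this formula. The right side of (4) has the smaller mean $29/6$.

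The reason for Theorem 3 is that reversing the residual preserves the *global* optimum.

**Lemma 4.** *Let $k=2$ and $r=1$, with invertible $X_1,X_2$ over either field. Suppose that $p=(p_1,p_2)$ is a nearest point of $V_X$ to $p+v$, and that $p_1,p_2\ne0$. Then $p$ is also a nearest point to $p-v$. Moreover, $\|p_i+v_i\|=\|p_i-v_i\|$ for $i=1,2$.*

**Algorithmic consequence.** In the family of part (b), reducing misalignment lowers every quantile of the fitted noise or leaves it unchanged. The proof of Lemma 4 also gives a one-variable criterion, (10), for a stationary point to be globally optimal.

### 2.4 Optimization Scheme

Finally, suppose that both sums in (1) carry task weights $\alpha_i>0$.

**Proposition 5.** *Proposition 2 and Theorem 3 hold for the reweighted loss, with $Y$ replaced by $(\sqrt{\alpha_1}y_1,\dots,\sqrt{\alpha_k}y_k)$.*

For two complex tasks in a given dimension, the law of the fitted noise is therefore determined by the weights alone.

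## 3 Related Work

**Theory of shared representations.** Du et al. (2021) control the risk through a Gaussian width closely related to (3). Their bound for linear representations depends logarithmically on the sample size and a condition number. Law et al. (2021) treat rank-constrained least squares under arbitrary designs, up to constants and a logarithm. We borrow their idea of covering a family of projections. Cai, Chakraborty and Kpotufe (2026) obtain minimax rates for subspace estimation under a design condition. These works allow nonzero signal and determine rates. We restrict to noise and determine constants and laws.

**Random matrices and percolation.** Baryshnikov (2001) and Gravner, Tracy and Widom (2001) identified Brownian last passage times with the top GUE eigenvalue. We use the extension to several paths, as stated by Benaych-Georges and Houdré (2013). Baik, Ben Arous and Péché (2005) extended Johansson's identity to unequal weights. Our staircase is modeled on the Gröbner degeneration of determinantal varieties (Sturmfels, 1990).

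**Neighborhoods of complex varieties.** By (3), our problem concerns the measure of neighborhoods of $V_X$. For a smooth complex projective variety and a small radius, this volume is determined by characteristic numbers (Gray, 2004). Theorem 3(a) needs every radius, which is the role of Lemma 4. Klartag (2017) and Akopyan and Karasev (2018) give general bounds in terms of dimension and degree.

**Techniques.** The proof of Proposition 2 combines the decay of partial Bergman kernels near a subvariety (see Coman, Marinescu and Nguyên, 2019) with the spectrum estimation argument of Keyl and Werner (2001). The interpolation in Lemma 7 follows Chatterjee (2005) and Nourdin, Peccati and Viens (2014).

## 4 Conclusions and Future Work

We determined the worst-case effect of task covariance on fitted noise to second order, and found an exact invariance for two complex tasks. Our results concern global optima and pure-noise labels.

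Three questions remain. What is the sharp real constant when $d$ and $k$ are comparable? Does alignment minimize the fit for two real tasks with an arbitrary relative spectrum? What is the worst case under a bound on the condition numbers, which our staircase designs do not satisfy?

## References

- Akopyan, Karasev (2018). Gromov's waist of non-radial Gaussian measures and radial non-Gaussian measures. arXiv:1808.07350.
- Baik, Ben Arous, Péché (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.*
- Baryshnikov (2001). GUEs and queues. *Probab. Theory Relat. Fields.*
- Benaych-Georges, Houdré (2013). GUE minors, maximal Brownian functionals and longest increasing subsequences. arXiv:1312.3301.
- Cai, Chakraborty, Kpotufe (2026). The geometry of multitask learning. arXiv:2610.40713.
- Chatterjee (2005). An error bound in the Sudakov–Fernique inequality. Preprint.
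- Coman, Marinescu, Nguyên (2019). Holomorphic sections of line bundles vanishing along subvarieties. arXiv:1909.00328.
- Du, Hu, Kakade, Lee, Lei (2021). Few-shot learning via learning the representation, provably. *ICLR.*
- Faraut, Korányi (1990). Function spaces and reproducing kernels on bounded symmetric domains. *J. Funct. Anal.*
- Gravner, Tracy, Widom (2001). Limit theorems for height fluctuations in a class of discrete space and time growth models. *J. Stat. Phys.*
- Gray (2004). *Tubes*, 2nd ed. Birkhäuser.
- Johansson (2000). Shape fluctuations and random matrices. *Comm. Math. Phys.*
- Keyl, Werner (2001). Estimating the spectrum of a density operator. *Phys. Rev. A.*
- Klartag (2017). Eldan's stochastic localization and tubular neighborhoods of complex-analytic sets. arXiv:1702.02315.
- Law, Ritov, Zhang, Zhu (2021). Rank-constrained least-squares: prediction and inference. arXiv:2111.14287.
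- Nourdin, Peccati, Viens (2014). Comparison inequalities on Wiener space. *Stochastic Process. Appl.*
- Pollack, Roy (1993). On the number of cells defined by a set of polynomials. *C. R. Acad. Sci. Paris.*
- Sturmfels (1990). Gröbner bases and Stanley decompositions of determinantal rings. *Math. Z.*
- Warren (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*
- Wu, Zhang, Ré (2020). Understanding and improving information transfer in multi-task learning. *ICLR.*

## A Missing Details of Section 2

Section A.1 proves Proposition 2 and then Theorem 1. Section A.2 treats two tasks and is independent of A.1. Section A.3 treats weights.

### A.1 Missing Details of Section 2.2

#### A.1.1 Proof of Proposition 2

We express the aligned distribution function as a limiting ratio of dimensions of polynomial spaces. Dimensions are unchanged by $\mathcal X$, and this yields the comparison.

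Give the holomorphic polynomials on $\mathbb C^{d\times k}$ the $L^2$ inner product of the standard complex Gaussian measure. In any orthonormal coordinates, the monomials $z^\alpha/\sqrt{\alpha!}$ are orthonormal. For a subspace $\mathcal G$ with orthonormal basis $(f_l)$, put

$$K_{\mathcal G}(Z)=e^{-\|Z\|^2}\sum_l|f_l(Z)|^2.$$

This does not depend on the basis. It increases with $\mathcal G$ and is additive over orthogonal sums.

**Fact 6** (Cauchy decomposition; see Faraut and Korányi, 1990). *The polynomials are the orthogonal sum of spaces $\mathcal M_\lambda$, indexed by partitions with at most $m$ parts. The space $\mathcal M_\lambda$ is spanned by*

$$Z\mapsto\prod_c\Delta_{\lambda'_c}(gZg'),\qquad g\in GL_d,\ g'\in GL_k,$$

*where $\lambda'$ is the conjugate partition and $\Delta_j$ is the leading $j\times j$ minor. If $x_1\ge\dots\ge x_m$ are the squared singular values of $Z$, then*

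$$K_{\mathcal M_\lambda}(Z)=e^{-\|Z\|^2}f^\lambda s_\lambda(x)/|\lambda|!.$$

*Here $s_\lambda$ is the Schur polynomial and $f^\lambda$ counts standard tableaux of shape $\lambda$.*

Condition on $\|y_i\|^2=\rho_i>0$, so that the columns of $Y$ are independent and uniform on spheres. Fix $\ell>0$, and let $N\to\infty$.

Let $\mathcal H$ be the space of polynomials that are homogeneous of degree $\mu_i=\lfloor N\rho_i\rfloor$ in column $i$, for each $i$. At $Z=\sqrt N\,Y$,

$$K_{\mathcal H}(Z)=\prod_i\Pr(\operatorname{Poi}(N\rho_i)=\mu_i)\ge cN^{-k/2},$$

where $c>0$ does not depend on $N$. By polar coordinates in each column, $\mathbb E|f(Z)|^2$ is a fixed multiple of $\|f\|^2$ for $f\in\mathcal H$. Therefore every subspace $\mathcal G\subseteq\mathcal H$ satisfies

$$\mathbb E\,\frac{K_{\mathcal G}(Z)}{K_{\mathcal H}(Z)}=\frac{\dim\mathcal G}{\dim\mathcal H},\qquad 0\le\frac{K_{\mathcal G}(Z)}{K_{\mathcal H}(Z)}\le1. \tag{6}$$

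Each $\mathcal M_\lambda$ is invariant under scaling columns, so $\mathcal H=\bigoplus_{|\lambda|=|\mu|}(\mathcal H\cap\mathcal M_\lambda)$. Let $\mathcal F$ be the sum of the terms with $\lambda_1+\dots+\lambda_r\le N\ell$.

**a) A lower bound on $\dim\mathcal F$.** We have $f^\lambda\le|\lambda|!/\prod_j\lambda_j!$. The polynomial $s_\lambda(x)$ is a sum over at most $(|\lambda|+1)^{m^2}$ semistandard tableaux, each contributing at most $\prod_jx_j^{\lambda_j}$. Thus

$$K_{\mathcal M_\lambda}(Z)\le(|\lambda|+1)^{m^2}\prod_j\Pr(\operatorname{Poi}(x_j)=\lambda_j).$$

Summing over the omitted partitions gives

$$K_{\mathcal H}(Z)-K_{\mathcal F}(Z)\le(|\mu|+1)^{m^2}\Pr\big(\operatorname{Poi}(N\Lambda_r(Y^*Y))>N\ell\big).$$

For each fixed $Y$ with $\Lambda_r(Y^*Y)<\ell$, this is exponentially small in $N$. By (6) and Fatou's lemma,

$$\liminf\frac{\dim\mathcal F}{\dim\mathcal H}\ge\Pr(\Lambda_r(Y^*Y)<\ell).$$

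**b) An upper bound on $\dim\mathcal F$.** If $\operatorname{rank}\Theta\le r$, a $j\times j$ minor of $Z+s\Theta$ has degree at most $\min(j,r)$ in $s$. Hence elements of $\mathcal M_\lambda$ have degree at most
$$\sum_c\min(\lambda'_c,r)=\lambda_1+\dots+\lambda_r$$
in the direction $\Theta$.

Put $\mathcal G=\{f\circ\mathcal X^{-1}:f\in\mathcal F\}$. This is a subspace of $\mathcal H$ with the same dimension as $\mathcal F$. Its elements have degree at most $N\ell$ in every direction $v\in V_X$. Taking a unit vector $v\in V_X$ as the first coordinate direction, and summing over monomials with $\alpha_1\le N\ell$, we get

$$K_{\mathcal G}(Z)\le\Pr\big(\operatorname{Poi}(N|\langle Y,v\rangle|^2)\le N\ell\big).$$

For each fixed $Y$ with $h_r^{\mathbb C}(X)>\ell$, (3) provides a $v$ for which this is exponentially small. So (6) gives

$$\limsup\frac{\dim\mathcal F}{\dim\mathcal H}\le\Pr(h_r^{\mathbb C}(X)\le\ell).$$

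Combining a) and b), and using right continuity in $\ell$, proves the domination conditionally on the norms. Averaging over the norms completes the proof. ∎

#### A.1.2 Reduction to a Gaussian Process

**Lemma 7.** *Let $P_1,\dots,P_M$ be orthogonal projections of rank $R$ on $\mathbb R^N$, and let $g$ be a standard Gaussian vector. Then*

$$\mathbb E\max_a\|P_ag\|^2=R+\sqrt2\,\mathbb E\max_a\operatorname{tr}(P_aH_N)+O\big(R^{1/4}\log^{3/4}M+\log M\big).$$

*Proof.* Put $Q_a=\|P_ag\|^2-R$ and $G_a=\sqrt2\operatorname{tr}(P_aH_N)$, with $H_N$ independent of $g$. The function $F(x)=\beta^{-1}\log\sum_ae^{\beta x_a}$ is within $\beta^{-1}\log M$ of the maximum. Its Hessian is $\beta(\pi_a\delta_{ab}-\pi_a\pi_b)$, where $\pi=\nabla F$ is a probability vector.

Gaussian integration by parts gives $\mathbb E[Q_a\psi(Q)]=2\sum_b\mathbb E[\langle P_ag,P_bg\rangle\,\partial_b\psi(Q)]$. Also $\mathbb EG_aG_b=2\operatorname{tr}(P_aP_b)$. It follows that

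$$\frac{d}{ds}\mathbb EF(\sqrt s\,Q+\sqrt{1-s}\,G)=\frac\beta2\,\mathbb E\sum_{a,b}\pi_a\pi_b\big(\|(P_a-P_b)g\|^2-\|P_a-P_b\|^2\big).$$

The matrix $(P_a-P_b)^2$ has eigenvalues in $[0,1]$ and trace at most $2R$. By Bernstein's inequality and a union bound, the largest absolute value of the bracket has mean $\Delta=O(\sqrt{R\log M}+\log M)$. The total error is at most $\beta\Delta/2+\beta^{-1}\log M$. Optimizing over $\beta$ gives the claim. ∎

Assume now that the $X_i$ are invertible. We write $V_X$ as a union of subspaces $E_a$.

- If $d\le k$, fix $a=B$ of rank $r$ and let the $A_i$ vary.
- If $d>k$, fix $a=(A_1,\dots,A_k)$ of rank $r$ and let $B$ vary.

In both cases $a$ has $rm$ entries and $E_a\subseteq\mathbb F^{mn}$ has dimension $rn$. Let $P_a$ be the orthogonal projection onto $E_a$, so that $h_r^{\mathbb F}(X)=\sup_a\|P_aY\|^2$. Define

$$\gamma^{\mathbb F}(X)=\mathbb E\sup_a\operatorname{tr}(P_aH_{mn}),$$

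where $a$ has entries in $\mathbb F$.

**Lemma 8.** *Under the conditions of Theorem 1, uniformly over invertible designs,*

$$\mathbb Eh_r^{\mathbb R}(X)=rn+\sqrt2\,\gamma^{\mathbb R}(X)+O(\mathcal E),\qquad \mathbb Eh_r^{\mathbb C}(X)=rn+\gamma^{\mathbb C}(X)+O(\mathcal E).$$

*Proof.* Consider the real case, and put $N=mn$ and $R=rn$. The space $E_a$ is spanned by $R$ independent columns that are linear in $a$. By Cramer's rule, the entries of $P_a$ are $f_{ij}(a)/f(a)$, where $f(a)>0$ and all these polynomials have degree at most $2R$.

A family of $s\ge\nu$ real polynomials of degree at most $\delta$ in $\nu$ variables realizes at most $(C\delta s/\nu)^\nu$ sign patterns in $\{-,0,+\}^s$ (Warren, 1968; Pollack and Roy, 1993). Apply this to the polynomials $f_{ij}-cf$ with $c\in N^{-2}\mathbb Z\cap[-1,1]$. The number $M$ of patterns satisfies $\log M=O(rm\log n)$.

Two parameters with the same pattern satisfy $\|P_a-P_{a'}\|\le1/N$. Since $\mathbb E\|g\|^2=N$ and $\mathbb E\|H_N\|\le N$, keeping one parameter per pattern changes each expected supremum by at most one. Lemma 7 now gives the first formula.

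In the complex case, regard $P_a$ as a real projection $\tilde P_a$ of rank $2rn$, with $2rm$ real parameters. Then $\|P_aY\|^2=\frac12\|\tilde P_ag\|^2$ and $\operatorname{tr}(\tilde P_a\tilde P_b)=2\operatorname{tr}(P_aP_b)$. The same argument gives $\frac12(2rn+2\gamma^{\mathbb C}(X))+O(\mathcal E)$. ∎

#### A.1.3 Proof of Theorem 1

**a) Aligned tasks.** Up to the order of coordinates, $P_a=P\otimes I_n$, where $P$ ranges over the rank-$r$ projections on $\mathbb F^m$. Comparing covariances and applying Ky Fan's maximum principle, we find

$$\gamma^{\mathbb R}(I)=\sqrt n\,\mathbb E\Lambda_r(\operatorname{Re}H_m),\qquad \gamma^{\mathbb C}(I)=\sqrt n\,\mathbb E\Lambda_r(H_m). \tag{7}$$

Lemma 8 gives the first formula of the theorem.

**b) The upper bound.** By (2), the fit is lower semicontinuous in $X$. By Fatou's lemma, it suffices to treat invertible designs.

Replicate the design $L$ times. If $d\le k$, repeat each task $L$ times. Otherwise, replace each $X_i$ by a block-diagonal matrix with $L$ copies of it. This keeps $m$ fixed, replaces $n$ by $nL$, and replaces $P_a$ by $P_a^{\oplus L}$. It therefore multiplies $\gamma^{\mathbb C}$ by $\sqrt L$.

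Proposition 2 and Lemma 8, applied to the replicated design, give

$$\sqrt L\,\gamma^{\mathbb C}(X)\le\sqrt L\,\gamma^{\mathbb C}(I)+o(\sqrt L)\qquad(L\to\infty).$$

Hence $\gamma^{\mathbb C}(X)\le\gamma^{\mathbb C}(I)$. For real $X$ and real $a$, the matrix $P_a$ is the same over both fields, so $\gamma^{\mathbb R}(X)\le\gamma^{\mathbb C}(X)$. Lemma 8 and (7) give the upper bound.

**c) The lower bound.** For the staircase design, $V_X=\{(T^{ij}\Theta_{ji}):\operatorname{rank}\Theta\le r\}$. This description is symmetric under transposition, so we may assume $d=m$ and $k=n$.

Given a nondecreasing map $\pi:[n]\to[m]$, define $b^\pi_j=T^{-c_j}$, where

$$c_1=0,\qquad c_{j+1}-c_j=\#\{i:\pi(i)\le j\}+\tfrac12.$$

The exponent $ij-c_j$ increases from $j$ to $j+1$ if $\pi(i)>j$, and decreases otherwise. Thus $X_ib^\pi/\|X_ib^\pi\|\to e_{\pi(i)}$ as $T\to\infty$.

For nondecreasing maps with $\pi_1<\dots<\pi_r$ pointwise, take $B=(b^{\pi_1},\dots,b^{\pi_r})$. The column span of $X_iB$ converges to the span of $e_{\pi_1(i)},\dots,e_{\pi_r(i)}$. Consequently,

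$$\liminf_{T\to\infty}h_r^{\mathbb R}(X)\ge\max_{\pi_1<\dots<\pi_r}\sum_{l=1}^r\sum_{i=1}^n y_{i,\pi_l(i)}^2. \tag{8}$$

This is a maximum over at most $(n+1)^{rm}$ coordinate projections of rank $rn$. By Lemma 7, its mean is $rn+\sqrt2\,\mathbb ES+O(\mathcal E)$, where

$$S=\max_{\pi_1<\dots<\pi_r}\sum_{l,i}\xi_{i,\pi_l(i)}$$

and the $\xi_{i,j}$ are independent standard Gaussians.

Write $\xi_{i,j}=W_j(i)-W_j(i-1)$ for independent standard Brownian motions $W_j$. Theorem 1 of Benaych-Georges and Houdré (2013), after Brownian scaling, states that

$$\sup_{\pi_1<\dots<\pi_r}\sum_{l=1}^r\int_0^n dW_{\pi_l(t)}(t)\ \overset{\text{law}}{=}\ \sqrt n\,\Lambda_r(H_m),$$

where the maps $\pi_l:[0,n]\to[m]$ are nondecreasing and right-continuous.

Each such map has fewer than $m$ jumps. Replacing its integral by $\sum_i\xi_{i,\pi_l(i)}$ changes it by at most $3m\Omega$, where $\Omega$ is the largest oscillation of any $W_j$ on an interval $[i-1,i]$. Since $\mathbb E\Omega=O(\sqrt{\log n})$,

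$$\mathbb ES\ge\sqrt n\,\mathbb E\Lambda_r(H_m)-O(rm\sqrt{\log n}).$$

The last term is $O(\mathcal E)$. Applying Fatou's lemma to (8) completes the proof. ∎

### A.2 Missing Details of Section 2.3

Take an SVD of $X_2X_1^{-1}$ and rotate the labels of each task. This reduces $V_X$ to

$$V_D=\{(a_1b,\,a_2Db):a_1,a_2\in\mathbb F,\ b\in\mathbb F^d\},\qquad D=\operatorname{diag}(\sigma_1,\dots,\sigma_d),$$

where $\sigma_j>0$ and the $\sigma_j^2$ are the eigenvalues of $\Sigma_1^{-1}\Sigma_2$. Multiplying $D$ by a positive scalar does not change $V_D$.

#### A.2.1 Proof of Lemma 4

Rescale $D$ and multiply the second task by a scalar of modulus one, so that $p=(b,Db)$.

Put $E_t=\{(b',tDb'):b'\in\mathbb F^d\}\subseteq V_D$. By first-order optimality, $v$ is orthogonal to $E_1$ and to $(0,Db)$. Therefore

$$v=(-Du,u),\qquad \sum_jw_j=0,\quad\text{where } w_j=\sigma_j\bar b_ju_j. \tag{9}$$

In particular $p_i\perp v_i$ for both tasks, which proves the statement about norms.

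Computing one coordinate at a time,

$$\operatorname{dist}^2(p\pm v,E_t)=\sum_j\frac{|(1-t)\sigma_jb_j\pm(1+t\sigma_j^2)u_j|^2}{1+|t|^2\sigma_j^2}.$$

Let $\rho=|t|$ and $q_j(\rho)=\sigma_j^2/(1+\rho^2\sigma_j^2)$. We have the identities

$$\frac{|1+t\sigma_j^2|^2}{1+\rho^2\sigma_j^2}=1+\sigma_j^2-|1-t|^2q_j(\rho),\qquad \frac{1+t\sigma_j^2}{1+\rho^2\sigma_j^2}=1+t(1-\bar t)q_j(\rho).$$

Together with (9), they give, for $t\ne1$,

$$\frac{\operatorname{dist}^2(p\pm v,E_t)-\|v\|^2}{|1-t|^2}=\sum_jq_j(\rho)(|b_j|^2-|u_j|^2)\pm2\operatorname{Re}\Big[\omega(t)\sum_jq_j(\rho)w_j\Big],$$

where $\omega(t)=t(1-\bar t)/(1-t)$.

Fix $\rho\notin\{0,1\}$. We claim that $\omega$ maps $\{t\in\mathbb F:|t|=\rho\}$ onto itself. Over $\mathbb R$, this holds because $\omega(t)=t$. Over $\mathbb C$, we have $|\omega(t)|=\rho$, and on this circle $\omega$ agrees with the nonconstant Möbius map $(t-\rho^2)/(1-t)$. Such a map sends circles onto circles or lines, which proves the claim.

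The spaces $E_t$ with $|t|\notin\{0,1\}$ have dense union in $V_D$. By continuity in $\rho$, the point $p$ is therefore nearest to $p\pm v$ if and only if

$$\sum_jq_j(\rho)(|b_j|^2-|u_j|^2)\ge2\rho\,\Big|\sum_jq_j(\rho)w_j\Big|\qquad\text{for all }\rho>0. \tag{10}$$

This condition is the same for both signs. ∎

#### A.2.2 Proof of Theorem 3

The case $d=1$ is trivial, so let $d\ge2$. We move from the aligned design to the given one along $V_\tau=V_{D^\tau}$, for $\tau\in[0,1]$. Write $h(\tau)$ for the fitted noise.

**a) The derivative.** We have $V_{\tau+s}=e^{sG}V_\tau$, where $G=0\oplus\log D$. A nearest point $p$ has norm at most $\|Y\|$, so $h(\tau)$ is Lipschitz with constant $C_D\|Y\|^2$. Also

$$h(\tau+s)\ge\|Y\|^2-\|Y-e^{sG}p\|^2,$$

with equality at $s=0$. Writing $v=Y-p$, we conclude that wherever the derivative exists,

$$h(\tau)=\|p\|^2,\qquad h'(\tau)=2\operatorname{Re}\langle v,Gp\rangle. \tag{11}$$

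**b) The law of $(p,v)$.** Fix $\tau$. Since $V_\tau$ is closed, almost every $Y$ has a unique nearest point. If this point has $p_2=0$, optimality forces $p_1=y_1$ and $y_2\perp D^\tau y_1$. This event has probability zero, and the case $p_1=0$ is similar.

Thus $p$ almost surely lies in the smooth manifold $V_\tau^\circ=\{p\in V_\tau:p_1,p_2\ne0\}$. Let $\mathcal O_\tau$ be the set of pairs $(p,v)$ in its normal bundle for which $p$ is nearest to $p+v$.

The map $(p,v)\mapsto p+v$ has Jacobian $J(p,v)=\det(I-S_v)$, where $S_v$ is the shape operator on the real tangent space. On $\mathcal O_\tau$, this is nonnegative by second-order optimality. By the area formula, $(p,v)$ has density $\varphi(p+v)J(p,v)$ on $\mathcal O_\tau$, where $\varphi$ is the density of $Y$.

By Lemma 4, both $\mathcal O_\tau$ and $\varphi(p+v)$ are invariant under $v\mapsto-v$. Let $\psi$ be smooth and bounded, with bounded derivative. Using Fubini's theorem and (11), and averaging over $\pm v$, we obtain for almost every $\tau$

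$$\frac{d}{d\tau}\mathbb E\psi(h(\tau))=\int_{\mathcal O_\tau}\psi'(\|p\|^2)\operatorname{Re}\langle v,Gp\rangle\,\big[J(p,v)-J(p,-v)\big]\,\varphi(p+v). \tag{12}$$

**c) Complex data.** The manifold $V_\tau^\circ$ is complex, so its second fundamental form is complex bilinear. Multiplication by $\sqrt{-1}$ on the tangent space therefore conjugates $S_v$ to $-S_v=S_{-v}$. Hence $J(p,v)=J(p,-v)$, and (12) vanishes. The function $\mathbb E\psi(h(\tau))$ is Lipschitz, so it is constant. This proves part (a).

**d) Real data.** Normalize $p$ as in Section A.2.1, so that $p=(b,\tilde Db)$, where $\tilde D=\operatorname{diag}(\tilde\sigma_j)$ is a positive multiple of $D^\tau$. Define $u$ and $w_j$ by (9) for $\tilde D$, and put

$$q_j=\frac{\tilde\sigma_j^2}{1+\tilde\sigma_j^2},\qquad \Gamma=\sum_jq_jb_j^2>0.$$

Use the chart $(b',s)\mapsto(b',e^s\tilde Db')$, and set $x_j=\dot b_j+\dot s\,q_jb_j$ for a tangent vector $(\dot b,\dot s)$. The metric and the second fundamental form in the direction $v$ are, respectively,

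$$\sum_j(1+\tilde\sigma_j^2)x_j^2+\Gamma\dot s^2,\qquad 2\dot s\sum_j\tilde\sigma_ju_jx_j-2\dot s^2\sum_jq_jw_j.$$

Taking a Schur complement gives

$$J(p,v)=1+\frac{2\sum_jq_jw_j-\sum_jq_ju_j^2}{\Gamma}.$$

Consequently,

$$\langle v,Gp\rangle\,\big[J(p,v)-J(p,-v)\big]=\frac4\Gamma\Big(\sum_jw_j\log\sigma_j\Big)\Big(\sum_jq_jw_j\Big).$$

Suppose that $\sigma_j$ takes two values, and let $W$ be the sum of the $w_j$ over the indices with the larger value. Since $\sum_jw_j=0$, both factors in parentheses are nonnegative multiples of $W$. So (12) is nonnegative whenever $\psi$ is nondecreasing. The eigenvalue ratio along the path is $\kappa^\tau$, which proves part (b). ∎

### A.3 Proof of Proposition 5

Absorbing $\sqrt{\alpha_i}$ into $A_i$ turns the reweighted problem into (1) with labels $\sqrt{\alpha_i}y_i$. Section A.1.1 conditions on the norms of the label vectors, so it applies unchanged. Section A.2.2 uses only that $Y$ has a finite second moment and a density depending on $(\|y_1\|,\|y_2\|)$. Both properties hold after rescaling. ∎
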